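# A short proof of the expansion of marked and weighted empirical processes of estimated residuals

Claude

*Autonomous unpublished manuscript*

**Summary** A self-contained proof is given of the uniform expansion that Berenguer-Rico, Johansen & Nielsen (2019a) state for marked and weighted empirical distribution functions of regression residuals. It consists of one elementary martingale inequality, one chaining argument and one Taylor estimate. The innovations are i.i.d. with a bounded density that satisfies a moment condition and a derivative bound. Weights and marks have more than two moments, the regressors have fixed dimension and satisfy second-order moment bounds, and the normalized estimation errors are $\mathrm o_{\mathsf P}(n^{1/4})$. These conditions follow from the original ones. The original statement needs one correction: it can fail when the product of mark and density jumps at an end of the support, as for uniform innovations without marks. The expansion is therefore proved with an explicit boundary term, which is zero when there is no such jump.

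**Keywords** 1-step Huber-skip; Chaining; Martingale inequality; Residual empirical process.

## 1 Introduction

We study sums of indicators for regression residuals, where each indicator is multiplied by a predictable weight and by a power of the innovation, called the mark. Theorem 4.4 of Berenguer-Rico, Johansen & Nielsen (2019a), henceforth BJN, asserts that such sums are asymptotically linear in the estimation errors, uniformly in the cut-off. Its proof draws on ten auxiliary lemmas, two chaining arguments and a tightness theorem from Johansen & Nielsen (2016a), henceforth JN16. We give a short proof, tightness included, that uses none of these results.

### 1.1 The setup

In the regression $y_i=x_i'\beta+\varepsilon_i$, let $\tilde\beta,\tilde\sigma$ be preliminary estimators of the coefficient and the scale, and let $\tilde\varepsilon_i=y_i-x_i'\tilde\beta$. The 1-step Huber-skip estimator discards the observations with $|\tilde\varepsilon_i|>\tilde\sigma c$ and fits the rest by least squares. Its estimation error is built from statistics of the type

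$$n^{-1}\sum_{i=1}^n w_{in}\varepsilon_i^p1_{(\tilde\varepsilon_i\le\tilde\sigma c)},\tag{1.1}$$

see Johansen & Nielsen (2016b) for this and related procedures. The task is to expand (1.1) around the same statistic computed from the true parameters.

Let $\mathsf f$ be the density of $\varepsilon_i/\sigma$. Under the assumptions of BJN, we prove their conclusion unchanged whenever $c^p\mathsf f(c)$ is continuous on the real line. This includes all their densities with support $\mathbb R$. Their assumptions also permit a jump at a finite end of the support, and there the conclusion as stated can be false, see Example 4.1. For that case we identify the missing term. Thus every case admitted by BJN is settled.

### 1.2 The idea of the proof

In BJN, the maximum of many martingales is controlled by an iterated inequality, in which a larger number of grid points must be paid for by more moments. They work with a coarse grid, and shifts of its cells require a delicate analysis based on unimodal bounds for the density. The present argument rests on three observations.

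First, the products $w_{in}\varepsilon_i^p$ do not depend on the grid point. The largest of them can therefore be bounded once, on a single event of high probability. On that event, a maximum of $L$ martingales costs only a factor $\log L$.

Second, grids of any polynomial size are then harmless. With mesh $1/n$, boundedness of the density controls the shifted cells. Hölder's inequality separates off the weights and marks, so all distances are measured by the distribution function itself.

Third, tightness and the effect of estimation can be treated together. The location error is one extra link at the end of the dyadic chain that proves tightness, and the scale error is a small change of cut-off.

### 1.3 Earlier work

Koul & Ossiander (1994) analyze the case without marks using the inequality of Freedman (1975). They allow weights without second moments, which we do not. JN16 treat marks and diverging estimation errors by iterating an inequality of Bercu & Touati (2008); see also the corrigendum by Berenguer-Rico, Johansen & Nielsen (2019b). Jiao & Nielsen (2017) add scale estimation. The recent extension to instrumental variables by Jiao (2026) retains a condition that ties the number of moments to the number of regressors.

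The tools used here are classical, and the contribution lies in their arrangement. The martingale decomposition and the monotone brackets follow BJN, and a dyadic argument for tightness appears in JN16. Lemma 3.1 is an inequality of Freedman and Fuk–Nagaev type, see Fan, Grama & Liu (2015). Its proof is close to that of Beygelzimer et al. (2011, Theorem 1), with a quadratic polynomial in place of the exponential function as in Catoni (2012). For chaining and the passage from exponential moments to maxima, see van der Vaart & Wellner (1996, §2.2). General bracketing theorems for martingales, such as those of van de Geer (1995) and Nishiyama (2000), are not needed.

Bücher, Segers & Volgushev (2014) discuss the failure of uniform weak convergence for residual empirical processes when the error distribution is not smooth. Example 4.1 is an instance of this.

### 1.4 Outline

Section 2 defines the processes and Section 3 proves the martingale inequality. Section 4 states an equicontinuity theorem and a linearization of the compensator, combines them into the expansion, and compares with BJN. Section 5 concludes. The Appendix proves the two intermediate theorems.

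## 2 The model and the empirical process

Let $y_i=x_i'\beta+\varepsilon_i$ for $i=1,\dots,n$, where $\dim x$ is fixed. Write $u_i=\varepsilon_i/\sigma$ and fix $p\in\mathbb N_0$. For a non-random invertible matrix $N$, which may depend on $n$, put

$$\tilde a=n^{1/2}(\tilde\sigma-\sigma)/\sigma,\qquad \tilde b=N^{-1}(\tilde\beta-\beta)/\sigma,\qquad x_{in}=N'x_i .$$

**Assumption 2.1.** *For each $n$ there is a filtration $\mathcal F_{0n}\subset\dots\subset\mathcal F_{nn}$ such that $x_{in},w_{in}$ are $\mathcal F_{i-1,n}$ measurable, while $u_i$ is $\mathcal F_{in}$ measurable and independent of $\mathcal F_{i-1,n}$. The $u_i$ have a common distribution function $\mathsf F$, with $\mathsf E|u_i|^p<\infty$ and with a density $\mathsf f$ that vanishes outside an open interval $\mathcal S=\,]\underline c,\overline c[$, possibly unbounded.*

Matrix valued weights can be treated one entry at a time, so we take $w_{in}$ to be scalar. Let $\mathsf g(v)=v^p\mathsf f(v)$ and $d_i=n^{-1/2}ac+x_{in}'b$. The empirical distribution function and its compensator are

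$$\mathsf F_n(a,b,c)=n^{-1}\sum_{i=1}^n w_{in}\varepsilon_i^p1_{(u_i\le c+d_i)},\qquad \overline{\mathsf F}_n(a,b,c)=\sigma^pn^{-1}\sum_{i=1}^n w_{in}\int_{-\infty}^{c+d_i}\mathsf g(v)\,dv .$$

Then (1.1) equals $\mathsf F_n(\tilde a,\tilde b,c)$. The empirical process is $\mathbb F_n=n^{1/2}(\mathsf F_n-\overline{\mathsf F}_n)$.

As in BJN, tightness of $\mathbb F_n(0,0,c)$ refers to the property that, for all $\epsilon>0$,

$$\lim_{\phi\downarrow0}\limsup_{n\to\infty}\mathsf P\Big\{\sup_{|\mathsf F(c)-\mathsf F(c^\dagger)|\le\phi}|\mathbb F_n(0,0,c)-\mathbb F_n(0,0,c^\dagger)|>\epsilon\Big\}=0.\tag{2.1}$$

Indexed by $\mathsf F(c)\in[0,1]$, the process starts at zero. For such processes, (2.1) is the sufficient condition for tightness in $D[0,1]$ of Billingsley (1968, Theorem 15.5).

We write $\mathsf E_{i-1}$ for expectation given $\mathcal F_{i-1,n}$. For functions of $u_i$ and the past, it is computed by integrating against $\mathsf f$, so it is defined for all cut-offs at once. Probabilities involving suprema may be read as outer probabilities.

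## 3 A martingale inequality

The next lemma is the only martingale result that is needed. The event $\Omega$ may depend on the whole sample, and no truncation or stopping is involved.

**Lemma 3.1.** *For $1\le i\le n$ and $1\le\ell\le L$, let $z_{i\ell}$ be $\mathcal F_{in}$ measurable and square integrable, and let $M_\ell=\sum_{i=1}^n(z_{i\ell}-\mathsf E_{i-1}z_{i\ell})$. Let $\Omega$ be an event on which $\max_i|z_{i\ell}|\le1$ and $\sum_{i=1}^n\mathsf E_{i-1}z_{i\ell}^2\le1$ for every $\ell$. Then*

$$\mathsf E\,1_\Omega\max_{1\le\ell\le L}|M_\ell|\le\log(7L).$$

*Proof.* Fix $\ell$ and a sign, and let $z_i=\pm z_{i\ell}$ and $m_i=\mathsf E_{i-1}(z_i+z_i^2)$. The variables $U_i=(1+z_i+z_i^2)e^{-m_i}$ are positive and satisfy $\mathsf E_{i-1}U_i=(1+m_i)e^{-m_i}\le1$. Hence $\mathsf E\prod_iU_i\le1$.

Since $e^z\le1+z+z^2$ for $|z|\le1$, we have on $\Omega$ that

$$e^{\pm M_\ell}\le\exp\Big(\sum_i\mathsf E_{i-1}z_i^2\Big)\prod_iU_i\le e\prod_iU_i .$$

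Thus $\mathsf E1_\Omega e^{\pm M_\ell}\le e$. Summing over $\ell$ and both signs gives $\mathsf E\exp(1_\Omega\max_\ell|M_\ell|)\le1+2eL\le7L$. Now apply Jensen's inequality. $\square$

## 4 Uniform expansions

The starting point is the identity

$$n^{1/2}\{\mathsf F_n(\tilde a,\tilde b,c)-\overline{\mathsf F}_n(0,0,c)\}=\mathbb F_n(\tilde a,\tilde b,c)+n^{1/2}\{\overline{\mathsf F}_n(\tilde a,\tilde b,c)-\overline{\mathsf F}_n(0,0,c)\}.\tag{4.1}$$

We take the two terms on the right in turn.

### 4.1 Estimation error and the empirical process

**Assumption 4.1.** *For some $\nu>2$ and some $q>0$ with $q\ge\nu p$:*

*(i) innovations: $\mathsf f$ is bounded and $\mathsf E|u_i|^q<\infty$;*

*(ii) weights: $n^{-1}\sum_{i=1}^n\mathsf E|w_{in}|^\nu=\mathrm O(1)$;*

*(iii) regressors: $\sum_{i=1}^n|x_{in}|^2=\mathrm O_{\mathsf P}(1)$.*

**Theorem 4.1.** *Let Assumptions 2.1, 4.1 hold. Let $\omega_n(\phi)$ be the supremum of*

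$$|\mathbb F_n(a,b,c)-\mathbb F_n(0,0,c^\dagger)|$$

*over $|a|,|b|\le n^{1/4}$ and $c,c^\dagger\in\mathbb R$ with $|\mathsf F(c)-\mathsf F(c^\dagger)|\le\phi$. Then, for all $\epsilon>0$,*

$$\lim_{\phi\downarrow0}\limsup_{n\to\infty}\mathsf P\{\omega_n(\phi)>\epsilon\}=0 .$$

The choice $a=0$, $b=0$ gives tightness. The choice $c^\dagger=c$ shows that the estimation errors have no asymptotic effect on $\mathbb F_n$.

### 4.2 The compensator

**Assumption 4.2.**

*(i) innovations: $\mathsf g$ is Lipschitz on $\mathcal S$, and $(1+v^2)|\dot{\mathsf g}(v)|$ is essentially bounded on $\mathcal S$;*

*(ii) weights and regressors: $W_n=n^{-1}\sum_{i=1}^n|w_{in}|(1+n|x_{in}|^2)=\mathrm O_{\mathsf P}(1)$.*

Under (i), $\mathsf g$ has a limit from within $\mathcal S$ at each finite endpoint. Define the step function

$$\chi(v)=\mathsf g(\underline c+)1_{(v\le\underline c)}+\mathsf g(\overline c-)1_{(v\ge\overline c)},$$

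omitting the term for an infinite endpoint. The jumps of $\chi$ occur at the discontinuities of $\mathsf g$, so $\chi=0$ precisely when $\mathsf g$ is continuous on $\mathbb R$. The bias term and the boundary term are

$$\mathcal B_n(a,b,c)=\sigma^pc^p\mathsf f(c)\,n^{-1/2}\sum_{i=1}^n w_{in}(n^{-1/2}ac+x_{in}'b),$$

$$\mathcal K_n(a,b,c)=\sigma^pn^{-1/2}\sum_{i=1}^n w_{in}\int_c^{c+d_i}\{\chi(c)-\chi(v)\}\,dv .$$

**Theorem 4.2.** *Let Assumptions 2.1, 4.2(i) hold. There is a constant $C$ such that, for all $b,c$ and $|a|\le n^{1/2}/2$,*

$$\big|n^{1/2}\{\overline{\mathsf F}_n(a,b,c)-\overline{\mathsf F}_n(0,0,c)\}-\mathcal B_n(a,b,c)-\mathcal K_n(a,b,c)\big|\le Cn^{-1/2}(a^2+|b|^2)W_n .$$

*If, in addition, $c$ is at distance at least $\delta>0$ from every discontinuity of $\mathsf g$, then*

$$|\mathcal K_n(a,b,c)|\le C\delta^{-1}n^{-1/2}(a^2+|b|^2)W_n .$$

### 4.3 Expansion of the empirical distribution function

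**Theorem 4.3.** *Let Assumptions 2.1, 4.1, 4.2 hold and let $\tilde a,\tilde b=\mathrm o_{\mathsf P}(n^{1/4})$. Then $\mathbb F_n(0,0,c)$ is tight and, uniformly in $c\in\mathbb R$,*

$$n^{1/2}\{\mathsf F_n(\tilde a,\tilde b,c)-\overline{\mathsf F}_n(0,0,c)\}=\mathbb F_n(0,0,c)+\mathcal B_n(\tilde a,\tilde b,c)+\mathcal K_n(\tilde a,\tilde b,c)+\mathrm o_{\mathsf P}(1).\tag{4.2}$$

*If $c^p\mathsf f(c)$ is continuous on $\mathbb R$, then $\mathcal K_n=0$, so that, uniformly in $c\in\mathbb R$,*

$$n^{1/2}\{\mathsf F_n(\tilde a,\tilde b,c)-\overline{\mathsf F}_n(0,0,c)\}=\mathbb F_n(0,0,c)+\mathcal B_n(\tilde a,\tilde b,c)+\mathrm o_{\mathsf P}(1).\tag{4.3}$$

*Otherwise, (4.3) holds uniformly outside any fixed neighbourhood of the at most two discontinuities.*

*Proof.* Tightness is contained in Theorem 4.1. With probability tending to one, $|\tilde a|,|\tilde b|\le n^{1/4}$. Hence, by Theorem 4.1, the first term on the right of (4.1) equals $\mathbb F_n(0,0,c)+\mathrm o_{\mathsf P}(1)$ uniformly in $c$. For the second term, and for the last claim, use Theorem 4.2 and $n^{-1/2}(\tilde a^2+|\tilde b|^2)W_n=\mathrm o_{\mathsf P}(1)$. $\square$

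Theorem 4.4 of BJN asserts tightness and (4.3), uniformly in $c\in\mathbb R$. It assumes the structure in Assumption 2.1, with $\mathsf f$ continuous on $\mathcal S$. It also assumes the following, for some $0<\eta\le1/4$ and some integer $r\ge2$ with $2^{r-1}>1+(1/4-\eta)(1+\dim x)$.

(a) The function $(1+|c|^{2^rp})\mathsf f(c)$ is integrable, is Lipschitz on $\mathcal S$, and lies between a weakly unimodal function and a multiple of that function.

(b) $\mathsf En^{-1}\sum_{i=1}^n(1+|w_{in}|^{2^r})(1+n|x_{in}|^2)=\mathrm O(1)$.

(c) $|c|^j\mathsf f(c)$ is Lipschitz on $\mathcal S$ for $j=p,p+1,p+2$, and $(1+|c|)|c|^p\mathsf f(c)$ is bounded.

(d) $\mathsf E|\varepsilon_i|^q<\infty$ for some $q>4p$.

(e) $\tilde a,\tilde b=\mathrm O_{\mathsf P}(n^{1/4-\eta})$.

**Corollary 4.1.** *Under the assumptions of Theorem 4.4 in BJN, all conclusions of Theorem 4.3 hold.*

*Proof.* Take $\nu=4$. Condition (e) gives $\tilde a,\tilde b=\mathrm o_{\mathsf P}(n^{1/4})$. Condition (b) and Markov's inequality give Assumptions 4.1(ii, iii) and 4.2(ii). The density is bounded on $[-1,1]$ by the Lipschitz property in (a), and elsewhere by (c). Together with (d), this gives Assumption 4.1(i).

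The functions $\mathsf g(v)$ and $v^2\mathsf g(v)$ agree with $|v|^p\mathsf f(v)$ and $|v|^{p+2}\mathsf f(v)$, except for a change of sign at the origin when $p$ is odd, in which case they vanish there. By (c), both are Lipschitz on $\mathcal S$ and $v\mathsf g(v)$ is bounded. Therefore

$$(1+v^2)\dot{\mathsf g}(v)=\frac{d}{dv}\{(1+v^2)\mathsf g(v)\}-2v\mathsf g(v)$$

is essentially bounded on $\mathcal S$, which is Assumption 4.2(i). $\square$

**Remark 4.1.** The unimodal bounds and the inequality linking $r$, $\eta$ and $\dim x$ have not been used. Moreover, any $\nu>2$ suffices in Theorem 4.3, whereas BJN need at least four moments of weights and marks. For instance, when $p=1$ the $t$-density with three degrees of freedom satisfies Assumptions 4.1(i), 4.2(i) with $\nu=q=5/2$, but violates (d).

The boundary term cannot be dropped in general.

**Example 4.1.** Let $u_i$ be uniform on $]-1,1[$, a density that BJN admit in their Example 4.1. Take $p=0$, $w_{in}=x_i=1$, $N=n^{-1/2}$ and $\tilde\sigma=\sigma=1$, and let $\tilde\beta$ be the sample mean. Then $\tilde a=0$ and $\tilde b$ is asymptotically $\mathsf N(0,1/3)$. Conditions (a)–(e) hold with $\eta=1/4$ and $r=2$.

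The remainder in (4.3) equals

$$n^{1/2}\{\mathsf F_n(0,\tilde b,c)-\mathsf F_n(0,0,c)\}-\mathsf f(c)\tilde b .$$

If $\tilde b>0$ and $\max_iu_i<c<1$, both empirical distribution functions equal one, and the remainder is $-\tilde b/2$. Its supremum in absolute value is thus at least $\max(\tilde b,0)/2$, which does not vanish in probability. So Theorem 4.4 of BJN is false for this density. The reason is that their linearization applies the Lipschitz property, which is assumed only on $\mathcal S$, across an endpoint of $\mathcal S$.

## 5 Concluding remarks

Under Assumptions 2.1, 4.1, 4.2, which follow from those of BJN, the marked and weighted empirical distribution function has the expansion (4.2) for estimation errors of order $\mathrm o_{\mathsf P}(n^{1/4})$. This is the expansion of BJN whenever $c^p\mathsf f(c)$ is continuous on $\mathbb R$. When that function jumps, their formula remains valid away from the jumps, and $\mathcal K_n$ describes what happens near them.

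The martingale part needs no smoothness of the density, and the number of regressors enters it only through a constant in front of a logarithm. Smoothness is needed only for the compensator.

## A Proofs

The letter $C$ denotes constants that may change from line to line and do not depend on $n,i,j,k,a,b,c$.

### A.1 Proof of Theorem 4.1

**1. *Removing the scale error.*** Let $c_a=c(1+n^{-1/2}a)$, so that $\mathbb F_n(a,b,c)=\mathbb F_n(0,b,c_a)$. For $|a|\le n^{1/4}$ and $n\ge16$, considering $|c|\le n^{1/8}$ and $|c|>n^{1/8}$ separately gives

$$|\mathsf F(c_a)-\mathsf F(c)|\le n^{-1/8}\sup\mathsf f+\mathsf P(|u_1|\ge n^{1/8}/2).$$

The bound tends to zero. Replacing $\phi$ by $2\phi$, we may therefore assume $a=0$.

**2. *Removing the signs.*** By linearity, we may replace $w_{in}\varepsilon_i^p$ by its positive or its negative part, denoted $Y_i\ge0$. Call $t=(t_1,\dots,t_n)$ a *threshold* if each $t_i\in[-\infty,\infty]$ is $\mathcal F_{i-1,n}$ measurable. Numbers are identified with constant thresholds. Define

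$$S(t)=n^{-1/2}\sum_{i=1}^nY_i1_{(u_i\le t_i)},\qquad \overline S(t)=n^{-1/2}\sum_{i=1}^n\mathsf E_{i-1}Y_i1_{(u_i\le t_i)},$$

$$M(t)=S(t)-\overline S(t),\qquad \rho(s,t)=n^{-1}\sum_{i=1}^n|\mathsf F(t_i)-\mathsf F(s_i)| .$$

Both $S$ and $\overline S$ are non-decreasing in each $t_i$. With $t_i^{bc}=c+x_{in}'b$ and $k\in\mathbb N$, it suffices to bound

$$R_{nk}=\sup\big\{|M(t^{bc})-M(c^\dagger)|:\ |b|\le n^{1/4},\ |\mathsf F(c)-\mathsf F(c^\dagger)|\le2^{-k}\big\}.$$

**3. *One event and two estimates.*** For $A\ge1$, let $\Omega_n$ be the event

$$n^{-1}\sum_{i=1}^n(Y_i^\nu+\mathsf E_{i-1}Y_i^\nu)\le A^\nu,\qquad \sum_{i=1}^n|x_{in}|^2\le A^2 .$$

Since $\mathsf EY_i^\nu\le\mathsf E|w_{in}|^\nu\,\mathsf E|\varepsilon_i|^{\nu p}$, Assumption 4.1 and Markov's inequality show that $\limsup_n\mathsf P(\Omega_n^c)\to0$ as $A\to\infty$. Fix $A$, allow $C$ to depend on it, and take $n$ large. Put $\kappa=1/2-1/\nu>0$.

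For thresholds $s,t$, let $I_i=1_{(u_i\le t_i)}-1_{(u_i\le s_i)}$, so that $n^{-1}\sum_i\mathsf E_{i-1}|I_i|=\rho(s,t)$. Hölder's inequality for the average $n^{-1}\sum_i\mathsf E_{i-1}$ gives, on $\Omega_n$,

$$|\overline S(t)-\overline S(s)|\le An^{1/2}\rho(s,t)^{1/2+\kappa},\qquad n^{-1}\sum_{i=1}^n\mathsf E_{i-1}Y_i^2I_i^2\le A^2\rho(s,t)^{2\kappa}.\tag{A.1}$$

Now consider $L$ pairs of thresholds, each with $\rho(s,t)\le\tau$ on $\Omega_n$, where $\tau\ge1/n$ is non-random. For each pair, let $z_i=n^{-1/2}Y_iI_i/(A\tau^\kappa)$. On $\Omega_n$ we have $Y_i\le An^{1/\nu}$, so $|z_i|\le(n\tau)^{-\kappa}\le1$. Further, $\sum_i\mathsf E_{i-1}z_i^2\le1$ by (A.1). Lemma 3.1 yields

$$\mathsf E\,1_{\Omega_n}\max_{(s,t)}|M(t)-M(s)|\le A\tau^\kappa\log(7L).\tag{A.2}$$

**4. *The dyadic chain.*** Let $2^J\le n<2^{J+1}$, with $n$ so large that $J\ge k$. Let $Q$ be the quantile function of $\mathsf F$, with $Q(0)=-\infty$ and $Q(1)=\infty$. As $\mathsf F$ is continuous, $\mathsf F\{Q(\psi)\}=\psi$. The points of level $j$ are $Q(l2^{-j})$ for $0\le l\le2^j$. Let $\Delta_j$ be the maximum of $|M(t)-M(s)|$ over the $2^j$ pairs of neighbouring points of level $j$. By (A.2) with $\tau=2^{-j}$,

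$$\mathsf E1_{\Omega_n}\Delta_j\le Cj2^{-j\kappa},\qquad1\le j\le J.\tag{A.3}$$

Put $\pi_j(c)=Q\{2^{-j}\lfloor2^j\mathsf F(c)\rfloor\}$. The points $\pi_{j-1}(c)$ and $\pi_j(c)$ are equal or are neighbours of level $j$. If $|\mathsf F(c)-\mathsf F(c^\dagger)|\le2^{-k}$, then $\pi_k(c)$ and $\pi_k(c^\dagger)$ are equal or are neighbours of level $k$. For such $c,c^\dagger$, telescoping gives

$$|M\{\pi_J(c)\}-M\{\pi_J(c^\dagger)\}|\le2\sum_{j=k}^J\Delta_j.\tag{A.4}$$

**5. *Brackets for $t^{bc}$.*** Fix an integer $m\ge1/q$. For $c$, use the grid consisting of $\pm\infty$ and the multiples of $1/n$ in $[-n^m,n^m]$. Let $c^-<c\le c^+$ be neighbouring grid points. For $b$, use a $1/n$-net within the ball $|b|\le n^{1/4}$ with at most $Cn^{2\dim x}$ points. Let $b^\circ$ be a net point with $|b-b^\circ|\le1/n$. The thresholds

$$t_i^\pm=c^\pm+x_{in}'b^\circ\pm|x_{in}|/n$$

satisfy $t_i^-\le t_i^{bc}\le t_i^+$.

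On $\Omega_n$ we have $|x_{in}|\le A$. If $c^-$ and $c^+$ are both finite, then $t_i^+-t_i^-\le(1+2A)/n$. Otherwise, for large $n$, the interval between $t_i^-$ and $t_i^+$ lies in $\{v:|v|\ge n^m/2\}$, which has probability at most $Cn^{-mq}\le C/n$. In both cases, Assumption 4.1(i) gives $\rho(t^-,t^+)\le C/n$.

Hence $\overline S(t^+)-\overline S(t^-)\le Cn^{-\kappa}$ by (A.1). Monotonicity of $S$ and $\overline S$ then gives, on $\Omega_n$,

$$M(t^-)-Cn^{-\kappa}\le M(t^{bc})\le M(t^+)+Cn^{-\kappa}.\tag{A.5}$$

**6. *The last link.*** On $\Omega_n$ we have $\sum_i|x_{in}|\le An^{1/2}$, so that $\rho(t^{bc},c)\le An^{-1/4}\sup\mathsf f$. Therefore

$$\rho\{t^\pm,\pi_J(c)\}\le\rho(t^-,t^+)+\rho(t^{bc},c)+2^{-J}\le Cn^{-1/4}.$$

The pair $\{t^\pm,\pi_J(c)\}$ is indexed by the sign, $c^\pm$, $b^\circ$ and $\pi_J(c)$. As $b,c$ vary, this index ranges over a non-random set with at most $Cn^{m+2+2\dim x}$ elements. Let $\Gamma_n$ be the maximum of $|M(t^\pm)-M\{\pi_J(c)\}|$ over that set. By (A.2),

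$$\mathsf E1_{\Omega_n}\Gamma_n\le Cn^{-\kappa/4}\log n.\tag{A.6}$$

By (A.5), on $\Omega_n$ we have $|M(t^{bc})-M\{\pi_J(c)\}|\le\Gamma_n+Cn^{-\kappa}$ for all $c$ and all $|b|\le n^{1/4}$.

**7. *Conclusion.*** Apply the last bound at $(b,c)$ and at $(0,c^\dagger)$, and combine with (A.4). On $\Omega_n$,

$$R_{nk}\le2\Gamma_n+Cn^{-\kappa}+2\sum_{j=k}^J\Delta_j .$$

By (A.3), (A.6) and Markov's inequality,

$$\limsup_{n\to\infty}\mathsf P(R_{nk}>\epsilon)\le\limsup_{n\to\infty}\mathsf P(\Omega_n^c)+C\epsilon^{-1}\sum_{j\ge k}j2^{-j\kappa}.$$

Let $k\to\infty$ and then $A\to\infty$. $\square$

### A.2 Proof of Theorem 4.2

**1. *Separating the jumps.*** The function $\mathsf g_0=\mathsf g+\chi$ is the continuous extension of $\mathsf g$ from $\mathcal S$ that is constant on either side of $\mathcal S$. It is Lipschitz on $\mathbb R$, with $|\dot{\mathsf g}_0(v)|\le C/(1+v^2)$ almost everywhere. Since $\mathsf g=\mathsf g_0-\chi$, the expression to be bounded in the first claim equals

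$$\sigma^pn^{-1/2}\sum_{i=1}^nw_{in}\int_c^{c+d_i}\{\mathsf g_0(v)-\mathsf g_0(c)\}\,dv .$$

Fix $i$ and write $h=n^{-1/2}a$, $s=x_{in}'b$ and $d=d_i=hc+s$, so that $|h|\le1/2$. We may assume $d\ne0$. Note that

$$h^2+s^2\le n^{-1}(a^2+|b|^2)(1+n|x_{in}|^2).\tag{A.7}$$

**2. *The length of the step.*** A point $v$ between $c$ and $c+d$ has the form $v=(1+\theta h)c+\theta s$ with $0\le\theta\le1$. Thus $|c|\le2(|v|+|s|)$, and hence $|d|\le2(|h||v|+|s|)$. By the Cauchy–Schwarz inequality,

$$d^2\le4(h^2+s^2)(1+v^2).\tag{A.8}$$

**3. *The smooth part.*** By (A.8), $|\dot{\mathsf g}_0|\le C(h^2+s^2)/d^2$ almost everywhere between $c$ and $c+d$. Integrating twice over this interval of length $|d|$ gives

$$\Big|\int_c^{c+d}\{\mathsf g_0(v)-\mathsf g_0(c)\}\,dv\Big|\le C(h^2+s^2).$$

Multiply by $\sigma^pn^{-1/2}|w_{in}|$, use (A.7) and sum over $i$ to obtain the first claim.

**4. *The boundary part.*** The integral $\int_c^{c+d}\{\chi(c)-\chi(v)\}\,dv$ is zero unless a discontinuity $v_0$ of $\mathsf g$ lies between $c$ and $c+d$. In that case $|d|\ge|c-v_0|\ge\delta$, so the integral is bounded in absolute value by $C|d|\le Cd^2/\delta$. There are at most two such points $v_0$, and they are fixed. Hence (A.8) with $v=v_0$ gives the further bound $C(h^2+s^2)/\delta$. Summing as in item 3 proves the second claim. $\square$
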